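# Spatial Induction Heads for Hidden Cellular Automata: Tight Forecasting Exponents and Conditional Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial induction heads predict a cell by finding earlier occurrences of its neighborhood. This is optimal for a fully visible cellular automaton, but most spatiotemporal data shows only part of the underlying state. We determine how well matching works for *hidden* automata in $d$ spatial dimensions, with an unknown rule and an arbitrary initial frame. For deterministic finite-state dynamics, a two-layer transformer of polylogarithmic width has average next-token loss $O((\log n)^{-1/d})$ on a cubic trajectory of $n$ tokens. If near-exponentially secure pseudorandom generators of near-linear size and small depth exist, no polynomial-size forecaster has a better exponent, even on one fixed, known automaton. For stochastic finite-state dynamics, the best regret of exact-match induction heads is $(\log n)^{-1/(d+1)+o(1)}$, unconditionally, while a polynomial-time filter still attains the exponent $1/d$. The lower bounds use grids whose side is a power of two. In the worst case, matching is thus a computationally optimal way to forecast deterministic hidden dynamics under the stated assumption, and noise provably makes it suboptimal.

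## 1 Introduction

Kazemian, Xu, Thickstun and Dean [14] introduced *spatial induction heads* to explain how transformers learn cellular automata in context. One layer gathers the neighborhood of a cell, and a second retrieves what followed that neighborhood before. The circuit implements a lookup table. This is the optimal algorithm in their setting because every argument of the rule appears in the context.

The motivating applications, video and weather, lack this property. Pixels do not show velocities, and measurements omit most of the atmosphere. Once part of the state is hidden, equal visible neighborhoods can have different successors, and no finite window need determine the next cell. One might expect a good forecaster to have to reconstruct the hidden state.

We ask what matching achieves in this setting and whether any efficient method achieves more. Our contributions are:

1. We prove that a spatial induction head competes with every hidden automaton on every individual trajectory, using a window whose size does not depend on the grid. The result covers finite-state dynamics and continuous-state dynamics with dominated noise. It needs no stationarity or mixing (Section 4).
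2. We show, under a pseudorandom generator assumption, that its exponent on deterministic dynamics is optimal among all polynomial-size forecasters. More generally, circuits of size $Z$ cannot beat error $(\log Z)^{-1/d-o(1)}$ until $Z$ is nearly exponential in the grid volume (Section 5.2).
3. We show unconditionally that noise lowers the exponent of exact-match heads from $1/d$ to $1/(d+1)$, for every choice of local stencil. An efficient filter keeps the exponent $1/d$ (Sections 4.3 and 5.3).

**Table 1:** Best worst-case regret per token. Trajectories have $W$ frames of side $W$, where $W$ is a power of two, so $n=W^{d+1}$. Observations are binary, the radius is 2, and the number of hidden states is a sufficiently large constant. The lower bounds marked † use Assumption 5.2. Everything else is unconditional.

| Hidden dynamics | Unlimited computation | Polynomial size | Induction forecasters (Def. 5.4) |
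|---|---|---|---|
| Deterministic | $O(1/W)$ | $(\log n)^{-1/d+o(1)}$ † | $(\log n)^{-1/d+o(1)}$ |
| Stochastic | $O(1/W)$ | $(\log n)^{-1/d+o(1)}$ † | $(\log n)^{-1/(d+1)+o(1)}$ |

The two exponents reflect surface and volume. Only $O(r^d)$ bits of hidden information enter a space-time cube of side $r$. Spread over its $r^{d+1}$ cells, this costs $O(1/r)$ per cell. A deterministic cube shows $e^{O(r^d)}$ possible patterns, whereas a noisy cube can show $e^{\Theta(r^{d+1})}$. Matching works only while these patterns repeat within $n$ tokens.

## 2 Related work

**Induction heads.** Two- and three-layer circuits for in-context counting are known for Markov chains [9, 10, 19] and for fully visible deterministic and stochastic automata [14]. Our transformer is the dedicated-heads circuit of [14], including its prior token, with a stencil that spans several frames. What is new is its analysis under hidden state. Empirically, language models predict hidden Markov models in context [8], and copying from the context is a strong baseline for forecasting chaos [25].

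**Prediction with short memory.** The closest work is by Sharan, Kakade, Liang and Valiant [21]. They show that a window of length $(\log V)/\varepsilon$ predicts a $V$-state hidden Markov model to average error $\varepsilon$, and they give matching window bounds and conditional hardness results. We borrow their averaging over block positions and their use of parity checks in hard instances. Applied to a flattened grid, their window grows linearly with the grid volume and the required context grows exponentially. Their hardness results, like those of [12], concern learning an unknown model of growing size. Ours concerns one known rule of constant size.

**Local prediction of fields.** Forecasting by analogues goes back to Lorenz [16]. Light-cone predictors [11] and universal predictors for stationary random fields [7] exploit locality under distributional assumptions. The surface-order scaling of information appears in Milnor's entropy geometry [18] and in area laws for thermal states [24]. Block filters are analyzed under mixing conditions in [20].

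**Hardness from automata.** Applebaum, Ishai and Kushilevitz [3] study how quickly cellular automata become intractable to invert or predict. We need a quantitative statement of another kind: the density of unpredictable cells that one automaton can sustain over a long trajectory. Our constructions use standard tools, namely mesh routing [4], iterated generators [5], the powering generator [1] and Wozencraft's code ensemble [17].

## 3 Formulating spatial in-context learning with hidden state

### 3.1 Hidden automata

A cell is a point $v=(t,\mathbf i)$ of $\Lambda=\{0,\dots,T-1\}\times\{0,\dots,W-1\}^d$, and $n=TW^d$. The dynamics are periodic in space. Logarithms are natural unless marked otherwise. Constants may depend on $d$ and on the parameters $V,A,\rho,\Gamma$ below.

**Definition 3.1 (Hidden automaton).** A *hidden automaton* of radius $\rho\ge1$ consists of a standard Borel state space $\mathcal S$, a Markov kernel $f$ from $\mathcal S^{(2\rho+1)^d}$ to $\mathcal S$, and a measurable observation map $\pi:\mathcal S\to\mathcal A$, where $2\le A=|\mathcal A|<\infty$. The initial frame $x_0$ is arbitrary. Given all earlier frames, the states of frame $t\ge1$ are independent, with

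$$x_{t,\mathbf i}\sim f\big(\cdot\mid (x_{t-1,\mathbf i+\boldsymbol\delta})_{\|\boldsymbol\delta\|_\infty\le\rho}\big).$$

The observations are $y_v=\pi(x_v)$. The automaton is *$\Gamma$-dominated* if some probability measure $\nu$ satisfies $f(\cdot\mid z)\le\Gamma\nu$ for all $z$.

Every automaton with $V$ states, deterministic or not, is $V$-dominated with $\nu$ uniform. A real-valued rule $g(z)+\sigma\xi$, with $g$ measurable into $[0,1]$ and $\xi$ standard Gaussian, has $\Gamma=1+1/(\sigma\sqrt{2\pi})$.

### 3.2 Tokenization and the forecasting objective

Observations arrive in lexicographic order, with time first. A *forecaster* computes a distribution $\hat p_v$ on $\mathcal A$ from $v$ and the earlier tokens $y_{<v}$. Let $P$ be the law of the observations given the automaton and its initial frame. The loss and regret are

$$\mathcal L(y)=\frac1n\sum_v\log\frac1{\hat p_v(y_v)},\qquad \operatorname{Reg}(y)=\mathcal L(y)-\frac1n\log\frac1{P(y)}.$$

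Regret thus compares the forecaster with the Bayes predictor that knows both the rule and $x_0$. On a deterministic trajectory, regret equals loss.

We write $\operatorname{err}(y)$ for the fraction of cells at which the most probable symbol is wrong, with ties broken by a fixed rule. Each such cell costs at least $\log2$, so $\operatorname{err}\le\mathcal L/\log2$. The *size* of a forecaster is the size of a Boolean circuit that outputs $\hat p_v$ as a list of rationals. All circuits have fan-in two.

### 3.3 Induction heads with space-time stencils

For a range $r\ge2$, let $\mathcal N_r$ be the set of lexicographically negative $\delta\in\mathbb Z^{d+1}$ with $\|\delta\|_\infty<r$. It includes earlier cells of the current frame. The *interior* $I_r$ consists of the cells with $r\le t<T-r$ and $r\le i_c<W-r$ for all $c$.

**Definition 3.2 (Spatial induction head).** Fix a stencil $\mathcal N\subseteq\mathcal N_r$. The *pattern* of $v\in I_r$ is $c_v=(y_{v+\delta})_{\delta\in\mathcal N}$. Let $N_v(a)$ count the interior cells $u<v$ with $c_u=c_v$ and $y_u=a$. The head predicts

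$$\hat p_v(a)=\frac{N_v(a)+1}{\sum_{a'}N_v(a')+A}$$

on $I_r$, and predicts uniformly elsewhere. The *full head of range $r$* has $\mathcal N=\mathcal N_r$.

## 4 Constructions for hidden dynamics

### 4.1 An area law for matching

**Theorem 4.1 (Regret of a spatial induction head).** *Consider any $\Gamma$-dominated hidden automaton of radius $\rho$, any initial frame, and any array $y\in\mathcal A^\Lambda$. The full head of range $r$ satisfies*

$$\operatorname{Reg}(y)\le\frac{(1+2d\rho)\log\Gamma}{r}+\frac{(A-1)K_r(y)\log(n+1)}{n}+\Big(\frac{2r}{T}+\frac{2dr}{W}\Big)\log A,\tag{1}$$

*where $K_r(y)$ is the number of distinct patterns in $y$.*

The three terms pay for hidden information, for estimating the table, and for the edge of the array. The head knows nothing about the hidden state space. The proof is in Appendix A.

**Corollary 4.2 (Rates).** *Suppose $\min(T,W)\ge(\log n)^2$.*

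- ***Deterministic dynamics.*** *For a range depending only on $n,d,V,\rho$, the full head has loss and error $O((\log n)^{-1/d})$ on every trajectory of every deterministic automaton with $V\ge2$ states and radius $\rho$.*
- ***Stochastic dynamics.*** *For a range depending only on $n,d,A$, it has regret $O((\log n)^{-1/(d+1)})$ against every $\Gamma$-dominated automaton of radius $\rho$.*

*Proof.* In the deterministic case, the pattern at $(t,\mathbf i)$ is a fixed function of frame $t-r+1$ on the cube of radius $(1+\rho)(r-1)$ around $\mathbf i$. Hence $K_r\le V^{(2(1+\rho)r)^d}$. In general, $K_r\le A^{(2r)^{d+1}}$. In each case take the largest $r$ for which the bound is at most $\sqrt n$. All three terms of (1) are then $O(1/r)$. □

The choice $r=\lfloor(\log n)^{1/d}/\log\log n\rfloor$ needs no knowledge of $V$ or $\rho$. It gives loss $O((\log n)^{-1/d}\log\log n)$ on each deterministic finite-state automaton.

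### 4.2 Realization by two attention layers

**Proposition 4.3 (Transformer realization).** *For $2\le r\le\min(T,W)$, there is a two-layer causal attention-only transformer whose log-probabilities are within $3/n^2$ of those of the full head, on every input. Its second layer has one head, whose output is read directly as a distribution. It has $O(r^{d+1})$ first-layer heads, width $O(Ar^{d+1})$, positional dimension $4d+8$, and weights bounded by a polynomial in $n$.*

At the ranges of Corollary 4.2, the width is polylogarithmic in $n$.

### 4.3 Filtering instead of matching

A forecaster can also sum over the hidden states inside each cube. Its running time is then governed by the size of one time slice of the cube.

**Theorem 4.4 (Block filter).** *Fix $V,A,\rho$, and let $r$ divide $T$ and $W$. There is a forecaster running in time $n^{O(1)}V^{2r^d}$ whose regret is $O(1/r)$ on every array, against every automaton with $V$ states and radius $\rho$ and every initial frame.*

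Suppose $T=W$ is a power of two. A power of two $r=\Theta((\log n)^{1/d})$ gives polynomial time and regret $O((\log n)^{-1/d})$. The choice $r=W$ gives the first column of Table 1.

## 5 When matching is optimal

Throughout this section, $T=W$ tends to infinity through powers of two, and $\mathcal A=\{0,1\}$.

### 5.1 One programmable automaton

All our hard instances come from two fixed rules. Only the initial frame changes with $W$.

**Proposition 5.1 (Embedding a circuit).** *For each $d$ there are finite-state hidden automata $U_d$ (deterministic) and $U_d^*$ (stochastic), of radius 2, with the following property.*

*Let $r\ge2$ be a power of two, $s=r^d$, and $w\ge\max(3,\log_2r)$. Let $G$ be a circuit with $2s$ inputs, size at most $sw$ and depth at most $w$. There are a power of two $b\le w^{O(1)}$ and an even $\Pi$ with $2r\le\Pi\le rw^{O(1)}$ such that, whenever $br$ divides $W$, an initial frame produces the following behavior.*

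*The grid is partitioned into cubic **blocks** of side $br$, each with a private register of $2s$ bits. At times $b,2b,\dots$, each block displays an $s$-bit word on its $s$ cells whose coordinates are divisible by $b$. All other observations are zero. Displays are grouped into cycles of $\Pi$ words.*

- ***Generator mode*** *($U_d$; $G$ has $3s$ outputs). A cycle displays $\Pi-1$ zero words and then the last $s$ bits of $G(\text{register})$. The first $2s$ bits become the new register.*
- ***Checksum mode*** *($U_d^*$; $G$ has $s$ outputs). A cycle displays $\Pi-1$ fresh uniform words and then $G(\text{register})$. The new register consists of the XOR of the first $\Pi/2$ fresh words and the XOR of the other $\Pi/2-1$.*

*Each initial register bit occupies its own cell. The rest of the initial frame does not depend on these bits.*

The proof is in Appendix B. Choosing the registers uniformly gives an initial frame with independent cells. When $w=s^{o(1)}$, the cells that show outputs of $G$ have density $1/(b^{d+1}\Pi)=r^{-1-o(1)}$, which nearly saturates the first term of (1).

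### 5.2 No efficient forecaster has a better exponent

**Assumption 5.2 (Efficient strong generators).** There are maps $G_\ell:\{0,1\}^\ell\to\{0,1\}^{2\ell}$ and a nonnegative function $\eta=\eta(\ell)\to0$ such that, for all large $\ell$:

- $G_\ell$ has a circuit of size $\ell^{1+\eta}$ and depth $\ell^\eta$;
- no circuit of size $2^{\ell^{1-\eta}}$ distinguishes its output on a uniform seed from a uniform string with advantage above $2^{-\ell^{1-\eta}}$.

Exponentially secure generators with constant locality and linear stretch, as studied in [2], imply this assumption after a constant number of compositions.

**Theorem 5.3 (Computational optimality).** *Suppose Assumption 5.2 holds. Fix $\theta>0$, and let $Z=Z(W)$ satisfy $n\le Z\le\exp(W^{d-\theta})$. There is a product distribution on initial frames of $U_d$ under which every forecaster of size at most $Z$ has*

$$\operatorname{err}(y)\ge(\log Z)^{-1/d-o(1)}$$

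*with probability $1-o(1)$. In particular, taking $Z=n^{\log\log n}$, every polynomial-size forecaster has error at least $(\log n)^{-1/d-o(1)}$.*

The proof is in Appendix C. The forecaster may depend on the rule and on the initial distribution. The bound therefore covers transformers of polynomial size and precision, however they were trained and with any polynomial amount of chain of thought. None improves on the exponent of the two-layer circuit. For $Z$ above a fixed polynomial in $n$, Theorem 4.4 matches the bound up to the $o(1)$ in the exponent.

Removing the assumption would require a major circuit lower bound. After clearing denominators, the filter with $r=W$ only evaluates $\#\mathrm P$ functions. An unconditional Theorem 5.3 would thus show that $\#\mathrm P$ lacks polynomial-size circuits.

### 5.3 Noise separates matching from filtering

For forecasters built from exact matching, no assumption is needed.

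**Definition 5.4 (Induction forecaster).** An *induction forecaster* has a range $R=W^{o(1)}$ and nested stencils $\mathcal N^1\subsetneq\dots\subsetneq\mathcal N^H\subseteq\mathcal N_R$, whose heads output $\hat p^1_v,\dots,\hat p^H_v$. It predicts $\hat p_v=\Phi_v(\hat p_v^1,\dots,\hat p_v^H)$. The readouts $\Phi_v$ are arbitrary maps into the probability simplex with a common $\ell_1$ Lipschitz constant $W^{o(1)}$.

This class contains the heads of Corollary 4.2, heads with sparse stencils, and fixed interpolations between orders. The readout sees only the position and the outputs of the heads.

**Theorem 5.5 (Limits of matching).** *There are product distributions on initial frames such that every induction forecaster satisfies:*

1. *$\mathbb E\,\mathcal L\ge(\log n)^{-1/d-o(1)}$ on $U_d$;*
2. *$\mathbb E\operatorname{Reg}\ge(\log n)^{-1/(d+1)-o(1)}$ on $U_d^*$.*

The proof is in Appendix D. Corollary 4.2 and Theorems 4.4, 5.3 and 5.5 together give Table 1, since deterministic automata are a special case of stochastic ones.

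## 6 Conclusion and future work

Spatial induction heads remain effective when the state is hidden. On deterministic finite-state dynamics, they attain the best exponent available to any efficient method, assuming strong pseudorandom generators. On noisy dynamics, exact matching pays for the volume of its window while filtering pays only for the surface.

These are worst-case, asymptotic results about next-token prediction from the true history. They say nothing about training or free rollouts. The hard initial frames are specially programmed, and we do not know the exponents for uniformly random ones. It also remains open whether Theorem 5.5 extends to soft matching, and how much depth a narrow transformer needs to reach the exponent $1/d$ under noise.

## A Deferred proofs for the constructions

### A.1 Cutting space-time into cubes

The *skin* of the cube $\{0,\dots,r-1\}^{d+1}$ consists of its first time slice and all cells with a spatial coordinate below $\rho$ or at least $r-\rho$. It has at most $(1+2d\rho)r^d$ cells, and every other cell has all its parents in the cube. Let $Q$ be the law of the cube's observations when skin states are drawn independently from $\nu$ and all other states are drawn by $f$.

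**Lemma A.1 (Cutting).** *Let $B_1,\dots,B_m\subseteq\Lambda$ be disjoint cubes of side $r$ that avoid frame 0. For every $y$,*

$$P(y)\le\Gamma^{(1+2d\rho)n/r}\prod_{j=1}^mQ(y_{B_j}).\tag{2}$$

*If there are $V$ states, $\Gamma=V$ and $\nu$ is uniform, the cubes may also meet frame 0.*

*Proof.* The probability $P(y)$ is an iterated integral of a nonnegative function, with one kernel per cell. Replacing the kernel of each skin cell by $\Gamma\nu$ cannot decrease it. In the finite case this also applies to the point masses of frame 0. Since $m\le n/r^{d+1}$, there are at most $(1+2d\rho)n/r$ replacements.

Factor out the powers of $\Gamma\ge1$. What remains is the probability of $y$ under a process in which the cubes are independent, each with law $Q$. That probability is at most $\prod_jQ(y_{B_j})$. □

### A.2 Proof of Theorem 4.1

We may assume $P(y)>0$.

**Step 1: One table for each position in the cube.** For a position $u$ in the cube, let $Q^u(\cdot\mid c)$ be the conditional law under $Q$ of the observation at $u$, given the earlier observations in the cube. Their offsets from $u$ lie in $\mathcal N_r$, so their values can be read from a pattern $c$. Where the conditional law is undefined, take it to be uniform.

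**Step 2: Averaging over tilings.** There are $r^{d+1}$ translates of the standard tiling of $\mathbb Z^{d+1}$ by cubes of side $r$. Fix one, and let $u(v)$ be the position of $v$ in its cube. Cubes that meet $I_r$ lie in $\Lambda$ and avoid frame 0. Apply (2) to them, expand by the chain rule, and drop the nonnegative terms from cells outside $I_r$:

$$\sum_{v\in I_r}\log\frac1{Q^{u(v)}(y_v\mid c_v)}\le\log\frac1{P(y)}+\frac{(1+2d\rho)n\log\Gamma}{r}.\tag{3}$$

As the tiling varies, $u(v)$ takes each value once. Average (3) over the tilings. By convexity of $-\log$, the same bound holds with every $Q^{u(v)}$ replaced by the single table $q=r^{-(d+1)}\sum_uQ^u$.

**Step 3: Learning the table in context.** Suppose a pattern $c$ occurs $m$ times, with $m_a$ of these occurrences labeled $a$. The probabilities that the head assigns to these labels multiply to

$$\binom{m+A-1}{A-1}^{-1}\frac{\prod_am_a!}{m!}\ \ge\ (m+1)^{1-A}\prod_aq(a\mid c)^{m_a},$$

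because a multinomial probability is at most one. So the head loses at most $(A-1)\log(n+1)$ relative to $q$ for each distinct pattern.

Finally, at most a fraction $2r/T+2dr/W$ of the cells lie outside $I_r$, and each costs $\log A$. Summing the three contributions gives (1). □

### A.3 Proof of Proposition 4.3

**Step 0: Hidden representation.** Let $k=|\mathcal N_r|$, and prepend a start token. The slot of cell $u$ predicts its successor $u^+$. Let $\varphi(u)\in\mathbb R^{2d+2}$ list the cosines and sines of $2\pi t/T$ and of each $2\pi i_c/W$.

A slot holds the one-hot vector $e(y_u)$, the vectors $\varphi(u)$ and $\varphi(u^+)$, a constant, and three flags. The flags mark the start token, cells $u\notin I_r$, and slots with $u^+\notin I_r$. There are also $2k+1$ empty blocks of dimension $A$. The start slot has the uniform distribution in place of $e(y_u)$, and zero in place of $\varphi(u)$.

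**Step 1: Gathering.** For each $\delta\in\mathcal N_r$, the vector $\varphi(u+\delta)$ is a fixed rotation of $\varphi(u)$. Use a head that gives slot $u'$ the score $\lambda\langle\varphi(u+\delta),\varphi(u')\rangle$ and reads its observation block. Call its output $\mathbf k_\delta$.

If $u$ is interior, the cell $u+\delta$ is visible and beats every other slot by at least $\lambda/n^2$. Hence $\mathbf k_\delta$ is within $\ell_1$ distance $\zeta=2ne^{-\lambda/n^2}$ of $e(y_{u+\delta})$. A second head does the same for $u^+$ and outputs $\mathbf q_\delta$. All these outputs are probability vectors, and at the start slot they are uniform.

**Step 2: Matching.** Put $\gamma=3\log n$. The slot that predicts $v$ gives a key slot $u$ the bilinear score

$$\gamma\Big(\sum_\delta\langle\mathbf q_\delta,\mathbf k_\delta\rangle-k\Big)-\gamma\,\mathbf 1[u\text{ is a cell outside }I_r]+\mathbf 1[u\text{ is the start}]\Big(\gamma k-\frac{\gamma k}A+\log A+\gamma\,\mathbf 1[v\notin I_r]\Big),$$

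and averages the observation blocks. Choose $\lambda=O(n^2\log n)$ so that $2\gamma k\zeta\le n^{-2}$.

Suppose $v$ is interior. The start token has unnormalized weight exactly $A$. Each match has weight in $[e^{-1/n^2},e^{1/n^2}]$, and all other cells together have weight at most $n^{-2}e^{1/n^2}$. The numerator and denominator in Definition 3.2 are at least one, so the log-probabilities are correct to within $3/n^2$.

Suppose $v$ is not interior. The start token then has weight $An^3$, and the cells have total weight at most $n$. The output is within a factor $1+n^{-2}$ of uniform. □

### A.4 Proof of Theorem 4.4

Put $M=r^{d+1}$, and let $\nu$ be uniform. Consider all kernels $g$ whose rows are proportional to vectors in $\{1,\dots,M+1\}^V$, and all observation maps. There are $(M+1)^{O(1)}$ such pairs. Let $\bar Q$ be the average of their cube laws. Tile $\Lambda$ by cubes, and predict within each cube by the conditional laws of $\bar Q$.

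For the true rule $f$, take the kernel $g$ with weights $\lfloor Mf(a\mid z)\rfloor+1$. It satisfies $f\le(1+V/M)g$. Therefore $Q\le e^V(M+1)^{O(1)}\bar Q$. By (2), the regret is at most

$$\frac{(1+2d\rho)\log V}{r}+O\Big(\frac{\log(M+1)}{M}\Big)=O(1/r).$$

For each pair, the cube is a hidden Markov model with $r$ steps and $V^{r^d}$ states. The forward algorithm computes the probability of any observed prefix in time $V^{2r^d}n^{O(1)}$. This can be done exactly, since the terms have a common denominator of $n^{O(1)}$ bits. □

## B Construction of the programmable automaton

A *mesh machine of size $c$* has one node at each point of a $d$-dimensional torus. Each node holds a word of at most $c$ bits. At each step, every node applies the same circuit $F$, of size at most $c$, to its own word and those of its $2d$ neighbors. It stores the result and *displays* its first bit. In a randomized machine, $F$ also receives one fresh fair bit.

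### B.1 A fixed rule simulates every mesh machine

**Lemma B.1.** *There are finite-state automata $U_d$ and $U_d^*$ of radius 2 that simulate deterministic and randomized mesh machines, respectively, in the following sense. For a machine of size $c$, there is a power of two $b=O(c^2)$ such that, when $b$ divides $W$, the bit displayed by node $\mathbf j$ at step $m\ge1$ is observed at cell $(bm,b\mathbf j)$. All other observations are zero. Each bit of the machine's initial words is stored in its own cell.*

*Proof.* **Step 1: The rule.** A cell holds:

- a memory bit;
- a lamp bit, which is the observation;
- one conveyor bit for each of the $2d$ directions;
- an instruction;
- possibly a cursor, which carries one bit.

An instruction specifies a map on these $2d+3$ bits and a cursor move in $\{-1,0,1\}$ along the first axis $\mathbf e_1$. There are finitely many instructions.

One time step has three stages. First, all lamps are cleared. Second, each cell with a cursor applies its instruction, and the cursor moves. Colliding cursors are erased, although collisions will not occur. Third, each conveyor track shifts two cells in its direction, and the instruction track shifts by $-2\mathbf e_1$. This defines $U_d$.

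In $U_d^*$, each cell also has a coin bit. It is resampled at every step, and instructions may read it.

**Step 2: Running a periodic program.** Place cursors on $b\mathbb Z^d$, and put $\tau=b/2$. Take any list of $\tau$ instructions whose moves sum to zero. Let $p_t$ be the displacement before the instruction at time $t$, extended with period $\tau$.

At time $t$, the cursor reads the instruction that began at first coordinate $p_t+2t$ modulo $b$. For $0\le t\le\tau$, these numbers increase strictly from $0$ to $b$. We can therefore write the list at distinct positions of a $b$-periodic track. Every cursor then executes it repeatedly.

**Step 3: Sending bits.** Consider a bit placed on the conveyor of direction $\mathbf e$ at time $t$. After $0<\Delta<\tau$ steps, its displacement $2\Delta\mathbf e$ is at distance $2\min(\Delta,\tau-\Delta)$ from $b\mathbb Z^d$. The cursors have been displaced by at most $\min(\Delta,\tau-\Delta)$, so none meets the bit.

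After $\tau$ steps, the bit is under the neighboring node's cursor, which is executing the same instruction. Swapping the carried bit with the conveyor bit therefore sends a bit to node $\mathbf j+\mathbf e$. It also receives the bit that node $\mathbf j-\mathbf e$ sent one period earlier.

**Step 4: The program.** Each node uses $O(c)$ consecutive memory cells. In every period, it sends each bit of its word in each direction and stores the bits it receives. It then evaluates a circuit that toggles a parity bit and, in every second period, replaces the word by the output of $F$. In those periods the stored bits are exactly the neighbors' current words. A randomized machine also reads one coin in those periods.

A gate is evaluated by visiting its two inputs and then its output, which takes $O(c)$ moves. The whole program thus has $O(c^2)$ instructions. Pad it to a length $\tau$ that is a power of two and exceeds the memory used. Its last instruction, executed at displacement zero without moving, sets the lamp to the displayed bit in every second period and to zero otherwise. One machine step takes $2\tau=b$ time steps. □

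### B.2 Evaluating a circuit inside a block

**Lemma B.2.** *Let $r,s,w,G$ be as in Proposition 5.1. Assign two inputs and at most three outputs of $G$ to each node of a cube of $s$ nodes. A mesh machine of size $w^{O(1)}$ can evaluate $G$ within the cube in $O(rw^3)$ steps, and can repeat this on new inputs.*

*Proof.* We use two classical facts. A bipartite multigraph of maximum degree $D$ is a union of $D$ matchings (König's theorem [23]). Odd-even transposition sorts $r$ items on a line in $r$ rounds [15].

**Step 1: Routing one permutation [4].** Every permutation of the cube is a product of $2d-1$ permutations, each acting within lines parallel to one axis. To see this, consider the lines parallel to the first axis, and join the source line of each item to its destination line. This bipartite multigraph is $r$-regular, so it splits into $r$ perfect matchings. Move each item along its line to the layer numbered by its matching. Route within the layers by induction on $d$, and then finish along the destination lines.

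Each of the $2d-1$ factors is carried out by sorting on precomputed destinations. One permutation therefore takes $O(r)$ steps and $O(\log r)$ stored bits per node.

**Step 2: Routing the wires.** Insert trees of copy gates to make the fan-out at most two, and add a copy gate for each output. The circuit now has size $O(sw)$ and depth $O(w\log(sw))=O(w^2)$. Assign $O(w)$ gates to each node, keeping inputs and outputs at their prescribed nodes. The wires form a bipartite multigraph of degree $O(w)$ between sending and receiving nodes. They are therefore covered by $O(w)$ permutations.

**Step 3: Evaluation.** A sweep routes all these permutations and then updates every gate. It takes $O(rw)$ steps, and all gates are correct after $O(w^2)$ sweeps. A node stores its coordinates in the cube, its gates, its routing tables and cyclic step counters. These occupy $w^{O(1)}$ bits. One step consists of table lookups, comparisons, increments and gate evaluations on these bits, so it has a circuit of size $w^{O(1)}$. □

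*Proof of Proposition 5.1.* Partition the mesh into cubes of side $r$, and give each node two register bits. Pad the schedule of Lemma B.2 to an even length $\Pi\ge2r$, so that evaluation ends before the last step. In the last step, each node displays its designated output bit and overwrites its register bits.

During the other steps, a node displays zero in generator mode. In checksum mode, it displays its fresh bit and adds it to one of two parity accumulators. These accumulators become its register bits at the end of the cycle and are then cleared. The resulting machine has size $w^{O(1)}$. Apply Lemma B.1. □

## C Proof of Theorem 5.3

**Step 1: Parameters.** Write $\ell=2r^d$. Let $r$ be the least power of two for which $\ell^{1-\eta(\ell)}\ge\log Z\cdot\log\log Z$. Minimality and $\eta\to0$ give $r=(\log Z)^{1/d+o(1)}$.

Let $G$ consist of the first $3s$ outputs of $G_\ell$. Use generator mode with $w=s^{o(1)}$ and uniform registers. Both $br$ and $b\Pi$ are $r^{1+o(1)}$, which is $o(W)$ by the bound on $Z$. So Proposition 5.1 applies, and the set $\mathcal D$ of cells that show outputs of $G$ has size $n\,r^{-1-o(1)}$.

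**Step 2: A forecaster gives a distinguisher.** Given bits indexed by $\mathcal D$, fill the rest of $\Lambda$ with zeros and run the forecaster. Accept if it errs on fewer than $|\mathcal D|/4$ cells of $\mathcal D$. This test has size $Z^{O(1)}$. On uniform bits, the error indicators are independent fair bits. By Hoeffding's inequality [13], the test then accepts with probability at most $e^{-|\mathcal D|/8}=o(1)$.

**Step 3: Hybrids.** The trajectory makes at most $n$ calls to $G$. Order them by time, and let hybrid $j$ replace the outputs of the first $j$ calls by uniform strings. In hybrid $j$, the input of call $j+1$ is uniform and is used nowhere else. Distinguishing hybrids $j$ and $j+1$ therefore distinguishes the output of $G$ from uniform, by a circuit of size $Z^{O(1)}$ once the remaining randomness is fixed.

Since $2^{\ell^{1-\eta}}=Z^{\omega(1)}$, the advantages sum to at most $nZ^{-\omega(1)}=o(1)$. The test thus accepts the true trajectory with probability $o(1)$. With the remaining probability,

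$$\operatorname{err}(y)\ge\frac{|\mathcal D|}{4n}=(\log Z)^{-1/d-o(1)}.\qquad\square$$

## D Proof of Theorem 5.5

The difficulty is that a head builds its table from the trajectory it is predicting. We show that nearby precedents have little effect on its output. Distant precedents can only make the output depend on $O(\log n)$ cells of the query.

### D.1 Arrays that defeat matching

Put $\kappa=\lceil2\log_2n\rceil$. The *bias* of a set $E$ of cells is $|\mathbb E(-1)^{\sum_{v\in E}y_v}|$.

**Lemma D.1.** *Let $\mathcal D$ consist of the cells with $t>0$ in a lattice $b'\mathbb Z\times(b\mathbb Z)^d$. Suppose a random binary array $y$ satisfies the following conditions.*

1. *It vanishes outside $\mathcal D$.*
2. *The grid is partitioned into cubic blocks of side $W^{o(1)}$ whose entire observation histories are independent.*
3. *Every nonempty set of at most $2\kappa$ cells of $\mathcal D$ has bias at most $2^{-2\kappa}$.*

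*Then, for every induction forecaster of range $R$ and every fixed $\mathcal T\subseteq\mathcal D\cap I_R$ of size $n/W^{o(1)}$,*

$$\frac1{|\mathcal T|}\sum_{v\in\mathcal T}\mathbb E\log\frac1{\hat p_v(y_v)}\ge\log2-o(1).$$

*Proof.* Let $k_j$ be the number of lattice offsets in $\mathcal N^j$. For $v\in\mathcal T$, the other entries of the pattern $c_v^j$ are zero. At most $2^{k_j}$ patterns therefore occur on $\mathcal T$.

**Step 1: Probability of a match.** Fix $v\in\mathcal T$ and an interior cell $u\ne v$. Choose $k'=\min(k_j,\kappa)$ lattice offsets from $\mathcal N^j$. A match implies the $k'$ equations $y_{v+\delta}+y_{u+\delta}=0$ over $\mathbb F_2$, where cells outside $\mathcal D$ count as zero.

In any nonempty sum of these equations, take an offset $\delta$ that maximizes $\langle\delta,v-u\rangle$. The variable $y_{v+\delta}$ occurs exactly once, since $v+\delta=u+\delta'$ would give $\delta'$ a larger inner product. Each such sum is thus a nonempty parity of at most $2\kappa$ cells of $\mathcal D$. Fourier expansion gives

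$$\Pr[c_u^j=c_v^j]\le2^{-k'}+2^{-2\kappa}\le2^{1-k'}.\tag{4}$$

**Step 2: Large stencils do not match.** If $k_j>\kappa$, let $\tilde p_v^j$ be uniform. By (4) and a union bound, $\hat p_v^j=\tilde p_v^j$ except with probability $2/n$.

**Step 3: Nearby matches are negligible.** Call a block *near* $v$ if it comes within spatial $\ell_\infty$ distance $R$ of $v$. Call a cell near $v$ if it comes within spatial distance $R$ of a near block. There are at most $J=W^{1+o(1)}$ near cells.

For $k_j\le\kappa$, let $\tilde p_v^j$ be the output of head $j$ with near cells removed from its counts. Suppose $v$ has $m_v$ matches, of which $m_v'$ are near. Then, for every $\lambda>0$,

$$\tfrac12\|\hat p_v^j-\tilde p_v^j\|_1\le\frac{m_v'}{m_v+2}\le\mathbf 1[m_v+1\le\lambda]+\frac{m_v'}\lambda.$$

Cells with the same pattern have distinct positive values of $m_v+1$. So the indicator equals one on at most $\lambda2^{k_j}$ cells of $\mathcal T$. By (4), $\mathbb Em_v'\le2J\,2^{-k_j}$. Choosing $\lambda=2^{-k_j}\sqrt{J|\mathcal T|}$ gives

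$$\frac1{|\mathcal T|}\sum_{v\in\mathcal T}\mathbb E\|\hat p_v^j-\tilde p_v^j\|_1\le6\sqrt{J/|\mathcal T|}=W^{-d/2+o(1)}.$$

There are $H\le|\mathcal N_R|+1=W^{o(1)}$ heads, and the readout is $W^{o(1)}$-Lipschitz. Hence $\tilde p_v=\Phi_v(\tilde p_v^1,\dots,\tilde p_v^H)$ differs from $\hat p_v$ by $o(1)$ in expectation, on average over $\mathcal T$.

**Step 4: Distant matches do not help.** Condition on the blocks that are not near $v$. This fixes the patterns and labels of all retained precedents, and leaves the law of the near blocks unchanged. Because the stencils are nested, $g=\tilde p_v(0)-\tilde p_v(1)$ is now a function of at most $\kappa$ cells of $\mathcal D$. These cells lie in near blocks and differ from $v$.

The Fourier expansion of $g$ has at most $2^\kappa$ coefficients, each at most one in absolute value. By condition 3, $|\mathbb E\,g\,(-1)^{y_v}|\le2^{-\kappa}$. Since $\tilde p_v(y_v)=\frac12(1+g\,(-1)^{y_v})$, the average of $\mathbb E\,\hat p_v(y_v)$ over $\mathcal T$ is at most $\frac12+o(1)$. Jensen's inequality completes the proof. □

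### D.2 The two instances

Identify $s$-bit words with elements of $\mathbb F_{2^s}$ in a polynomial basis. Polynomial multiplication over $\mathbb F_2$ has circuits of size $O(s\log s\log\log s)$ and depth $O(\log s)$ [6]. Reduction modulo a fixed polynomial takes two further products [22]. We may therefore apply Proposition 5.1 with $w=(\log s)^{O(1)}$ in both instances below.

In each instance the initial registers are uniform and independent. We let $\mathcal T$ be the set of interior cells that show the last word of a cycle, so $|\mathcal T|=n\,r^{-1-o(1)}$. Conditions 1 and 2 of Lemma D.1 will hold by construction, and it remains to check condition 3.

**Deterministic case.** Let $r$ be the least power of two with $2^s\ge n2^{2\kappa}$, so $r=\Theta((\log n)^{1/d})$. Use generator mode with the powering map [1],

$$G(\alpha,\beta)=(\alpha,\alpha\beta,\beta),$$

and take $b'=b\Pi$. At the ends of its cycles, a block displays $\beta,\alpha\beta,\alpha^2\beta,\dots$.

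Any nonempty parity of these bits has the form $\operatorname{Tr}(\beta\,p(\alpha))$, where $p$ is a nonzero polynomial over $\mathbb F_{2^s}$ of degree below $n$. Given $\alpha$, this bit is fair unless $p(\alpha)=0$. Its bias is therefore at most $n2^{-s}\le2^{-2\kappa}$. Biases multiply across independent blocks, so condition 3 holds. Lemma D.1 gives

$$\mathbb E\,\mathcal L\ge(\log2-o(1))\frac{|\mathcal T|}{n}=(\log n)^{-1/d-o(1)}.$$

**Stochastic case.** Let $r$ be the least power of two with $r^{d+1}\ge40\kappa$, so $r=\Theta((\log n)^{1/(d+1)})$. Write $M_\alpha$ for the binary matrix of multiplication by $\alpha$, and $|\cdot|$ for Hamming weight. We first choose $\alpha$ such that

$$|c|+|M_\alpha^\top c|>s/10\qquad\text{for all nonzero }c\in\mathbb F_2^s.\tag{5}$$

This is Wozencraft's argument [17]. For $c\ne0$, the linear map $\alpha\mapsto M_\alpha^\top c$ is injective, because $M_\alpha$ is invertible for $\alpha\ne0$. Each pair $(c,c')$ with $c\ne0$ and total weight at most $s/10$ therefore rules out at most one $\alpha$. There are at most $2^{2sH_2(1/20)}<2^s$ such pairs, where $H_2$ is binary entropy. Some $\alpha$ remains.

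Use checksum mode with $G(z_1,z_2)=z_1+\alpha z_2$, and take $b'=b$. Every displayed bit is a linear function of independent fair bits, namely the fresh words and the initial registers. Consider a nonempty parity of at most $2\kappa$ displayed bits.

- If it contains no checksum bit, it is a nonempty sum of fresh bits.
- If it contains bits of some block's first checksum, it depends on that block's initial $z_1$, which occurs in no other word.
- Otherwise it contains bits of a later checksum, with indicator vector $c\ne0$. By (5), these expand into more than $(\Pi/2-1)s/10\ge r^{d+1}/20\ge2\kappa$ fresh bits of the preceding cycle. No other checksum involves those bits, and the parity has too few remaining terms to cancel them.

In every case the parity is a nonzero linear form, so its bias is zero. Condition 3 holds.

Given the initial frame, the chain rule yields

$$n\,\mathbb E\operatorname{Reg}=\sum_v\mathbb E\,D_{\mathrm{KL}}\big(P(\cdot\mid y_{<v})\,\big\|\,\hat p_v\big).$$

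Every term is nonnegative. A checksum is determined by the initial frame and earlier observations, so the term for $v\in\mathcal T$ equals $\mathbb E\log(1/\hat p_v(y_v))$. Averaging over the initial frame and applying Lemma D.1 gives

$$\mathbb E\operatorname{Reg}\ge(\log2-o(1))\frac{|\mathcal T|}{n}=(\log n)^{-1/(d+1)-o(1)}.\qquad\square$$
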